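\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem,float}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}

\begin{document}

\title{\textbf{Decoupling Variance Reduction by Recentring:\\
A One-Inequality Proof for\\
Gated Decoupled Compositional Bandits}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the \textbf{Decoupling Variance Reduction} theorem,
the main result of Miroshnichenko's paper on Gated Decoupled Compositional
Bandits (GDCB). The theorem bounds the context variance of a fitted reward model
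and identifies the limiting variance of a per-arm residual mean. We obtain both
claims from one line: centre the fitted quantity at the mean of the \emph{true}
one, and square a pointwise bound. The only fact about variance used in that
line is $\E Z^2=\Var Z+(\E Z)^2$. It replaces the covariance expansion, the
Cauchy--Schwarz or Minkowski step, and the separate variance decomposition for
the limit. It also gives a finite-sample bound that remains valid when the
scaler is fitted on the rewards being averaged. Like the original proof, we need
the scaler to be continuous in its parameter to pass to the limit, and we show
that the limit can fail otherwise.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{A comparison that recurs in both halves of the theorem}

A pricing system may multiply a price chosen by a bandit by a fitted market
factor. A dosing system may add a fitted patient offset to a dose chosen by a
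bandit. \citet{GDCB} studies such systems under the name GDCB and calls the
fitted correction a \emph{scaler}. Theorem~4.1 of that paper, which it names as
its central result, describes the effect of a uniformly small error in the
scaler. It makes two comparisons:
\begin{enumerate}[leftmargin=*]
\item the variance of the \textbf{fitted mean reward} against that of the true
      mean reward;
\item the variance of an \textbf{average of residuals} against that of an
      average of pure noise.
\end{enumerate}
In each case the two random variables differ pointwise by at most the same
constant. One estimate therefore handles both.

\subsection{What the existing arguments require}

The proof in \citet[Appendix~A.1]{GDCB} treats the halves separately. For the
first, it expands the variance of a sum, bounds the variance of the error, and
applies Cauchy--Schwarz to the covariance. For the second, it derives a
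convergence rate for the scaler and splits the estimator's variance into a
context term and a noise term. That split requires the calibration errors to be
uncorrelated with each other and with the noise.

One can shorten the text by quoting the triangle inequality for standard
deviations (\S\ref{sec:related}). The usual proof of that inequality is the same
expansion followed by Cauchy--Schwarz, so the work is only moved. With a
pointwise error bound, it can be omitted.

\subsection{Contributions}

\begin{enumerate}[leftmargin=*]
\item \textbf{One proof for both halves} (\S\ref{sec:main}): the single
      chain~\eqref{eq:chain}, which quotes no outside result.
\item \textbf{A finite-sample form of the limit} (\S\ref{sec:main}): it needs no
      independence between contexts and no separate calibration sample.
\item \textbf{Explicit hypotheses} (\S\ref{sec:framework} and
      \S\ref{sec:scope}): we state the conventions used in the original proof
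      and show by example why they are there.
\end{enumerate}

\subsection{Relationship to the GDCB paper}

The theorem and the Lipschitz estimate that starts our proof are due to
\citet{GDCB}. Table~\ref{tab:map} shows what changes.

\begin{table}[H]
\centering\small
\caption{The original proof and the present one.}
\label{tab:map}
\begin{tabularx}{\textwidth}{XX}
\toprule
\textbf{Original proof} & \textbf{This paper}\\
\midrule
Steps 1--2: pointwise Lipschitz bound & Kept\\
Step 3: variance expansion, error variance, Cauchy--Schwarz for the covariance
  & The chain~\eqref{eq:chain}\\
Step 4: context/noise variance decomposition & The same chain\\
Step 4: $\sqrt N$-consistency and Lipschitz dependence on the parameter
  & Continuity at one point\\
\bottomrule
\end{tabularx}
\end{table}

\section{Related Work}
\label{sec:related}

\subsection{Variance under Perturbation}

The inequality $|\sd Y-\sd X|\le\sd(Y-X)$ is classical.
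\citet[Appendix~A.2, Lemma~1]{Lim} give a recent statement, proved by Minkowski's
inequality, together with the corresponding variance bound. This is the shortest
earlier route we know to the first half of the theorem. In a study of rounding,
\citet[\S5]{Chen} expands the variance and bounds the cross term by the maximal
error times a first absolute moment. The same cross term appears in our chain.

Bounding a variance by the second moment about a convenient centre is a textbook
device, familiar from the usual proof of Popoviciu's inequality; see also
\citet{BLM}. We claim neither this device nor the resulting perturbation
inequalities as new. Our contribution is to reduce the whole GDCB theorem to the
device.

\subsection{Control Variates and Regression Adjustment}

Subtracting a prediction to reduce variance is the method of control variates.
\citet{Verma} apply it to bandits. \citet{Guo} use learned predictions in
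randomised experiments, with cross-fitting to avoid overfitting bias. Here the
uniform error bound makes sample splitting unnecessary.

\subsection{Adaptive Sampling}

\citet{Shin} study the bias and risk of bandit sample means when the number of
pulls is random. Proposition~\ref{prop:adaptive} concerns a fixed number of pulls
at adaptive times. It uses the standard orthogonality argument behind Wald's
second identity \citep{CRT}.

\section{The GDCB Framework}
\label{sec:framework}

\subsection{Notation}

Fix a nominal arm $a$. A composition operator $\Phi$ combines $a$ with a scaler
value to give an action, and $u$ is a real-valued utility on actions. The scalers
$\delta_\theta$, $\theta\in\Theta$, and the latent scaler $\delta^*$ are functions
of the context $x$, and $\|\cdot\|_\infty$ is the supremum norm over contexts. For
a fitted parameter $\hat\theta$, put
\[
h(x)=u\bigl(\Phi(a,\delta^*(x))\bigr),\qquad
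\hat h(x)=u\bigl(\Phi(a,\delta_{\hat\theta}(x))\bigr).
\]
We write $\sd=\sqrt{\Var}$, and $\Var_x$ for variance over the context with
$\hat\theta$ held fixed. As in the original, $h(x)$ is square-integrable.

\subsection{The per-arm estimator}

The original statement leaves $\hat v$ and $\sigma_R$ to be specified in its proof
\citep[Appendix~A.1, Step~4]{GDCB}, and we take them from there. Let
$(x_i,r_i)_{i=1}^n$ be the contexts and rewards of $n=n_a$ pulls of $a$, with
$n\ge1$ fixed. The \textbf{residual mean}, the \textbf{noise} and the average
noise are
\[
\hat v(a)=\frac1n\sum_{i=1}^n\bigl(r_i-\hat h(x_i)\bigr),\qquad
\xi_i=r_i-h(x_i),\qquad
\bar\xi=\frac1n\sum_{i=1}^n\xi_i .
\]
A GDCB system also passes each action through a gate. The proof uses no property
of the gate.

\subsection{Three assumptions}

\begin{assumption}[Lipschitz maps]\label{ass:lip}
The utility $u$ is $L_u$-Lipschitz and $\Phi(a,\cdot)$ is $L_\Phi$-Lipschitz.
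\end{assumption}

\begin{assumption}[Reward noise]\label{ass:noise}
The $\xi_i$ are centred and uncorrelated, each with variance $\sigma_R^2<\infty$.
\end{assumption}

\begin{assumption}[Continuous realisability]\label{ass:cont}
We have $\delta^*=\delta_{\theta^*}$, and
$\|\delta_\theta-\delta_{\theta^*}\|_\infty\to0$ as $\theta\to\theta^*$.
\end{assumption}

Assumption~\ref{ass:lip} and realisability are stated hypotheses of the original
theorem. Assumption~\ref{ass:noise} enters only through
$\Var\bar\xi=\sigma_R^2/n$, which the original proof uses in its last display.
That proof also uses a stronger property than the continuity in
Assumption~\ref{ass:cont}, namely that $\theta\mapsto\delta_\theta(x)$ is locally
Lipschitz, uniformly in $x$. It attributes this to the regularity of $\Phi$,
which does not imply it (Proposition~\ref{prop:needed}). Our proof thus relies on
nothing that the original does not.

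\subsection{Running example: direct scaling}
\label{sec:example}

Take a single arm, real contexts and scalers, $\Phi(a,\delta)=\delta$, $u(e)=e$
and the identity gate. Then $L_u=L_\Phi=1$, $h=\delta^*$ and
$\hat h=\delta_{\hat\theta}$. Let the contexts be i.i.d., and let
$r_i=\delta^*(x_i)+\xi_i$, where the $\xi_i$ are fair signs independent of each
other and of the contexts. Here $\sigma_R=1$.

\section{Structural Results}

\subsection{Main Theorem --- Decoupling Variance Reduction}
\label{sec:main}

Parts (i) and (iii) below are the two claims of \citet[Theorem~4.1]{GDCB}.
Part (ii) is the finite-sample form of (iii).

\begin{theorem}[Decoupling Variance Reduction]\label{thm:main}
Let $\E[r\mid a,x]=h(x)$ and let Assumption~\ref{ass:lip} hold. Suppose that
$\|\delta_{\hat\theta}-\delta^*\|_\infty\le\varepsilon$, and put
$\eta=L_uL_\Phi\varepsilon$.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
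\item We have
      $\Var_x[\hat h]\le\Var_x[h]+\eta^2+2\eta\sqrt{\Var_x[h]}$.
\item Under Assumption~\ref{ass:noise},
      $\bigl|\sd\hat v(a)-\sigma_R/\sqrt n\bigr|\le\eta$.
\item Under Assumptions~\ref{ass:noise} and~\ref{ass:cont},
      $\Var[\hat v(a)]\to\sigma_R^2/n$ as $\hat\theta\to\theta^*$, whatever the
      value of $\Var_x[\delta^*(x)]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both terms on the right of $\E Z^2=\Var Z+(\E Z)^2$ are non-negative, so each is
at most $\E Z^2$. Hence, if $X$ has mean $m$ and finite standard deviation $s$,
and $|Y-X|\le\eta$, then
\begin{equation}\label{eq:chain}
\Var Y\le\E(Y-m)^2\le\E\bigl(|X-m|+\eta\bigr)^2
= s^2+2\eta\,\E|X-m|+\eta^2\le(s+\eta)^2 .
\end{equation}
The first inequality takes $Z=Y-m$, the second holds pointwise, and the last
takes $Z=|X-m|$.

Assumption~\ref{ass:lip} gives $|\hat h-h|\le\eta$, so~\eqref{eq:chain} with
$(X,Y)=(h(x),\hat h(x))$ is (i). Averaging the same bound over the pulls gives
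$|\hat v(a)-\bar\xi|\le\eta$. Since $\sd\bar\xi=\sigma_R/\sqrt n$,
applying~\eqref{eq:chain} to $(\bar\xi,\hat v(a))$ and then to
$(\hat v(a),\bar\xi)$ gives (ii). For (iii), take
$\varepsilon=\|\delta_{\hat\theta}-\delta^*\|_\infty\to0$ in (ii).
\end{proof}

The proof is complete, and nothing below is needed for it.

\begin{remark}[Random parameters]
The original proof computes the variance with the parameter frozen, as a function
$V(\theta)$, and evaluates it at a $\sqrt N$-consistent estimator $\hat\theta_N$.
By (ii) and (iii), $V$ is continuous at $\theta^*$ with value $\sigma_R^2/n$.
Hence $V(\hat\theta_N)\to\sigma_R^2/n$ in probability for every consistent
estimator, at any rate of convergence.

The proof of (ii) does not need the parameter frozen. It applies to the
unconditional variance when $\hat\theta$ depends on the pulls, provided that
$\|\delta_{\hat\theta}-\delta^*\|_\infty\le\varepsilon$ almost surely for a
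constant $\varepsilon$.
\end{remark}

\paragraph{Implication.}
Stopping~\eqref{eq:chain} before its last inequality sharpens (i) to
\begin{equation}\label{eq:mad}
\Var_x[\hat h]\le\Var_x[h]+\eta^2+2\eta\,\E_x\bigl|h-\E_xh\bigr| .
\end{equation}
This bound is attained. In the running example, let $x$ be symmetric and
square-integrable with no atom at $0$, and take $\delta^*(x)=x$ and
$\delta_{\hat\theta}(x)=x+\varepsilon\operatorname{sgn}x$. Both sides
of~\eqref{eq:mad} then equal $\E(|x|+\varepsilon)^2$. In this family (i) is strict
unless $\varepsilon=0$ or $|x|$ is almost surely constant.

\subsection{Complements --- The Role of the Hypotheses}
\label{sec:scope}

\begin{proposition}[Adaptive pulls]\label{prop:adaptive}
Let $\mathcal G_t$ be the $\sigma$-field generated by all rounds before $t$
together with the context and arm of round $t$. Suppose that, whenever $a$ is
pulled, the noise has conditional mean $0$ and conditional variance $\sigma_R^2$
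given $\mathcal G_t$. If $a$ is almost surely pulled at least $n$ times, then its
first $n$ pulls satisfy Assumption~\ref{ass:noise}.
\end{proposition}

\begin{proof}[Proof sketch]
Whether a round is the $i$th pull is known before its reward is drawn, so
selection preserves orthogonality. Details are in Appendix~\ref{app:adaptive}.
\end{proof}

\begin{proposition}[Readings under which the limit fails]\label{prop:needed}
In realisable instances that satisfy all three standing assumptions of
\citet{GDCB}, the limit in (iii) can fail if
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item $\hat v(a)$ is replaced by the mean of the raw rewards;
\item $\sigma_R^2$ is only an upper bound on the noise variance; or
\item the continuity in Assumption~\ref{ass:cont} is dropped.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
The running example with two contexts gives all three failures; see
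Appendix~\ref{app:needed}.
\end{proof}

Reading (b) arises because the original proof introduces $\sigma_R^2$ as an upper
bound and later uses it as the exact variance. Under that reading,
\eqref{eq:chain} still gives $\sd\hat v(a)\le\sigma_R/\sqrt n+\eta$, and hence
$\limsup\Var[\hat v(a)]\le\sigma_R^2/n$.

\section{Limitations}

\begin{itemize}[leftmargin=*]
\item \textbf{First-order error.} For fixed $\hat\theta$ and i.i.d.\ pulls, the
original identity $n\Var[\hat v(a)]=\sigma_R^2+\Var_x[\hat h-h]$ has an error term
of order $\eta^2$, although the theorem itself asserts no rate. Part (ii) allows
dependence, and then its first-order error can be attained. In the running
example take $n=1$, $\delta_\theta\equiv\theta$, $\theta^*=0$ and
$\hat\theta=-\varepsilon\xi_1$, so that $\sd\hat v(a)=1+\varepsilon$.

\item \textbf{Fixed sample size.} As in the original, $n_a$ is a constant. For a
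random $n_a\ge1$ with $\bar\xi$ square-integrable, the proof still gives
$|\sd\hat v(a)-\sd\bar\xi|\le\eta$, but $\sd\bar\xi$ then depends on the policy.

\item \textbf{Other GDCB results.} We do not prove the regret corollary
\citep[Corollary~4.2]{GDCB}. It would need a further argument, since every arm has
$|\E\hat v(a)|\le\eta$ regardless of its value. Nor do we use the other structural
theorems of that paper. In particular, Gate-Induced Equivalence
\citep[Theorem~4.3]{GDCB} is false as stated: the identity gate is a stationary
idempotent projection, yet two policies that always propose different actions
have different executed-action laws under it.
\end{itemize}

\section{Discussion}

The original proof is already elementary, so the saving is modest in length. It
comes from the choice of centre. Centring $Y$ at its own mean produces the
covariance of $X$ with the error $Y-X$, which must then be estimated. Centring at
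$\E X$ lets us replace the error by the constant $\eta$ \emph{before} taking
expectations. All that remains of Cauchy--Schwarz is the fact that a variance is
non-negative. Pointwise bounds also survive averaging under any dependence, which
is why the second half needs no argument of its own.

\section{Conclusion}

Both claims of the Decoupling Variance Reduction theorem follow from the
chain~\eqref{eq:chain}, applied first to the mean reward and then to the residual
mean. The same chain gives the sharper bound~\eqref{eq:mad} and a finite-sample
estimate that tolerates dependence between calibration and sampling.

\appendix
\section{Formal Proofs of the Complements}

\subsection{Proof of Proposition~\ref{prop:adaptive} (Adaptive pulls)}
\label{app:adaptive}

\begin{proof}
\textbf{Step 1: Each noise term is an orthogonal series.}
Let $\zeta_t$ be the noise in round $t$ if $a$ is pulled, and $0$ otherwise. Let
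$I_{t,i}$ indicate that round $t$ is the $i$th pull of $a$. It is
$\mathcal G_t$-measurable, and $\sum_tI_{t,i}=1$ almost surely for $i\le n$.
Conditioning on $\mathcal G_t$ shows that $I_{t,i}\zeta_t$ is centred, has second
moment $\sigma_R^2\,\E I_{t,i}$, and is orthogonal to $I_{s,j}\zeta_s$ for all
$s<t$ and all $j$. Hence the series $\xi_i=\sum_tI_{t,i}\zeta_t$ converges in
$L^2$ as well as almost surely.

\smallskip\noindent
\textbf{Step 2: Moments.}
It follows that $\E\xi_i=0$ and
\[
\E[\xi_i\xi_j]=\sigma_R^2\sum_t\E[I_{t,i}I_{t,j}]
=\sigma_R^2\,\mathbf 1[i=j].\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:needed} (Readings under which the
limit fails)}
\label{app:needed}

\begin{proof}
\textbf{Step 1: The common instance.}
The standing assumptions of \citet{GDCB} ask for a Lipschitz composition, a
stationary gate, and a supervised loss whose unique minimiser $\theta^*$ is
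estimated $\sqrt N$-consistently. The example of \S\ref{sec:example} has the first
two properties. Take $x$ uniform on $\{-1,1\}$, $\Theta=\mathbb R$, the estimates
$\hat\theta_N=\theta^*+1/N$, and the loss
\[
\E\bigl(r-\delta_\theta(x)\bigr)^2
=1+\E\bigl(\delta^*(x)-\delta_\theta(x)\bigr)^2 .
\]
In both families below $\delta^*=\delta_{\theta^*}$ and $\theta^*$ is the unique
minimiser, so the third property holds too.

\smallskip\noindent
\textbf{Step 2: Parts (a) and (b).}
Let $\delta_\theta(x)=\theta x$ and $\theta^*=1$, so the loss is $1+(\theta-1)^2$.
The raw mean $n^{-1}\sum_i(x_i+\xi_i)$ has variance $2/n$ for every $N$, whereas
$\sigma_R^2/n=1/n$. This proves (a). The residual mean has variance
$(1+N^{-2})/n\to1/n$, although $\sigma_R^2=2$ is a valid upper bound on the noise
variance. This proves (b).

\smallskip\noindent
\textbf{Step 3: Part (c).}
Let $\delta_\theta(x)=x\,\mathbf 1[\theta\ne0]$ and $\theta^*=0$, so the loss is
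$1+\mathbf 1[\theta\ne0]$. The calibration bound holds with $\varepsilon=1$, and
$\hat\theta_N\to\theta^*$. Yet $\hat v(a)=n^{-1}\sum_i(\xi_i-x_i)$ has variance
$2/n$ for every $N$, whereas $\sigma_R^2/n=1/n$.
\end{proof}

\end{document}
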